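# HOW MANY PARALLEL ROUNDS ARE NEEDED TO ENUMERATE THE VERTICES OF A BASE POLYHEDRON?

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhan enumerated the vertex set $V$ of a submodular base polyhedron on $n$ elements by a search of depth less than $n^2$, and proposed running it in parallel. We study how few rounds of function evaluations any algorithm can use when the polyhedron is bounded and $|V|$ is not given. For every fixed $c>1$, with $n^{O(1)}|V|^c$ evaluations, the optimal worst-case number of rounds is $\Theta(\log n)$ for deterministic algorithms and $(1+o(1))\log n/\log\log n$ for randomized ones. Deterministic algorithms with $n^{O(1)}|V|$ evaluations, such as Zhan's, need $\Omega(\log n\log\log n)$ rounds, and $O(\log^5 n)$ rounds suffice in this class.

## 1. Introduction

Let $N=\{1,\dots,n\}$, $n\ge2$, and let $f:2^N\to\mathbf R$ satisfy $f(\emptyset)=0$. Write $f(e\mid S)=f(S+e)-f(S)$. We assume that $f$ is *submodular*, that is,

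$$f(e\mid S)\ge f(e\mid S')\qquad(S\subseteq S'\subseteq N-e).\tag{1.1}$$

The task is to list the vertex set $V=V(f)$ of the *base polyhedron*

$$\mathrm B(f)=\{x\in\mathbf R^N\mid x(S)\le f(S)\ (S\subseteq N),\ x(N)=f(N)\},\tag{1.2}$$

given an oracle for the values of $f$.

Zhan [13] solved this problem in $O(n^3|V|)$ time by reverse search [2]. That paper also bounds the depth of the search tree by $n^2$ and draws from this a case for parallel implementation. We ask how far the parallelization can go, by any method.

An algorithm works in *rounds*. In each round it submits a batch of sets, chosen from the earlier answers, and receives their values. It knows $n$ but not $|V|$, and computation between rounds is not charged. It has *exponent* $c$ if, for some constant $a\ge0$, it makes at most $n^a|V|^c$ evaluations on every input. The polynomial enumerating algorithms in the sense of [13] have exponent 1. A randomized algorithm must be correct with probability at least $2/3$ on every input. Its evaluations are counted in expectation and its rounds in the worst case.

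We prove the following.

(1) For fixed $c>1$, deterministic algorithms of exponent $c$ need $\Omega(\log n)$ rounds, and $O(\log n)$ suffice. In terms of the output, $\log_c\log(2|V|)+O(1)$ rounds suffice, and the leading coefficient is best possible (Theorems 4.3 and 6.4).

(2) For fixed $c>1$, the optimal number of rounds for randomized algorithms of exponent $c$ is $(1+o(1))\log n/\log\log n$ (Theorems 4.5 and 6.5).

(3) Deterministic algorithms of exponent 1 need $(\frac14-o(1))\ln n\ln\ln n$ rounds, and $O(\log^5n)$ suffice (Theorems 4.3 and 7.2). So linear dependence on the output costs an unbounded factor in rounds.

(4) Even under the promise $|V|\le n^3$, no constant number of rounds suffices with $n^{O(1)}$ evaluations. The optimum is then $\Theta(\log\log n)$, with or without randomization (Theorems 4.5 and 6.4).

Related enumeration algorithms treat bisubmodular polyhedra [10], matroid bases [12] and 0/1-polytopes [5], and their bounds concern sequential time. Rounds have been studied for submodular minimization [3, 4], where $n^{O(1)}$ evaluations force $\Omega(n/\log n)$ rounds [4]. That bound does not apply when the allowance grows with $|V|$. For the present problem we know of no earlier lower bound on rounds and no earlier polylogarithmic upper bound.

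Several of our tools are borrowed. Hiding random layers from successive rounds is the method of [8, 3, 4]. Levelwise listing of a family closed under subsets is from [1], and Geerts, Goethals and Van den Bussche [7] used the Kruskal–Katona theorem to merge its levels. Branching by deletion and contraction is standard in enumeration; see [12]. What we add is a reduction in each direction between base polyhedra and such families, together with the bounds on rounds.

## 2. Definitions and Preliminaries

We write $[i]=\{1,\dots,i\}$ and $\log=\log_2$. Implied constants may depend on $a$ and $c$.

The *greedy vector* of an ordering of $N$ has $e$-th coordinate $f(e\mid S)$, where $S$ is the set of predecessors of $e$.

**Theorem 2.1** ([6, Theorem 3.22]): *The vertices of $\mathrm B(f)$ are exactly the greedy vectors.*

In particular $f(S)=\max_{v\in V}v(S)$, so different functions have different vertex sets.

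A *complex* is a nonempty family $\Delta\subseteq2^N$ closed under taking subsets. Its members are *faces*, and $\sigma_j$ denotes the number of faces of size $j$. A *$j$-candidate* is a set of size at least $j$ all of whose $j$-subsets are faces.

**Theorem 2.2** (Kruskal–Katona, in the form of [9, Problem 13.31]): *Let $1\le j\le h$ and let $x\ge h$ be real. Any $\binom xh$ sets of size $h$ have together at least $\binom xj$ subsets of size $j$.*

The number $\binom xj^{1/j}$ is the geometric mean of the first $j$ terms of the decreasing sequence $x,(x-1)/2,(x-2)/3,\dots$. Hence

$$\#\{j\text{-candidates of size }h\}\le\sigma_j^{\,h/j}.\tag{2.3}$$

## 3. An Adversary

For a complex $\Delta$ define

$$f_\Delta(S)=\begin{cases}1-2^{-|S|}&(S\in\Delta),\\ 1&(S\notin\Delta).\end{cases}\tag{3.4}$$

For example, let $n=3$ and let $\Delta$ consist of the sets of size at most one. Then $\mathrm B(f_\Delta)$ is a triangle. Adding the face $\{1,2\}$ replaces its vertex $(\frac12,\frac12,0)$ by $(\frac12,\frac14,\frac14)$ and $(\frac14,\frac12,\frac14)$.

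Fix a deterministic algorithm with at most $n^a|V|^c$ evaluations, where $c\ge1$, and let $n\ge3$. Put

$$b=a+2c,\qquad x_1=b,\qquad x_{t+1}=b+c\,x_t\Big(1+\frac{3\ln(3x_t)}{\ln n}\Big).\tag{3.5}$$

Let $j_t=\lceil2x_t\rceil$. The sequence $x_t$ increases, $x_t\ge t$, and $j_t\le3x_t$.

**An Adversary: answering round $t$**

**Step 1:** *Accept* a submitted set $S$ if $|S|\le j_t$ and $S$ contains no set rejected in an earlier round. Answer $1-2^{-|S|}$.

**Step 2:** *Reject* every other submitted set, and answer $1$.

**Step 3:** Let $\Delta_t$ consist of $\emptyset$ and all subsets of the sets accepted so far.

(End)

The input could always be $f_{\Delta_t}$, which has few vertices. This keeps the next batch small, and small batches cannot exclude every large face.

## 4. The Validity of the Lower Bounds

**Lemma 4.1:** *The function $f_\Delta$ is submodular, and $|V(f_\Delta)|\le n\sum_{S\in\Delta}|S|!$.*

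**Proof.** The function $\varphi=1-f_\Delta$ is nonnegative and satisfies $\varphi(S+e)\le\varphi(S)/2$ for $e\notin S$. For distinct $d,e\notin S$ we get
$$\varphi(S+d)+\varphi(S+e)\le\varphi(S)+\varphi(S+d+e),$$
which gives (1.1).

In an ordering, take the longest initial segment that is a face, together with the next element if there is one. This sequence determines the greedy vector, since all later coordinates are zero. □

**Lemma 4.2:** *If $3x_r<\lfloor\sqrt n\rfloor$, then the algorithm uses more than $r$ rounds on $f_{\Delta_r}$, and $|V(f_{\Delta_r})|\le n^{x_{r+1}}$.*

**Proof.** If the algorithm stops early, regard its later batches as empty.

First we check consistency. Call a set *oversized* if it is submitted in a round $s$ and has more than $j_s$ elements. Every rejected set contains an oversized set. An oversized set of round $s$ is too large to lie in a set accepted up to round $s$, and by Step 1 it lies in no set accepted later. Thus the answers of the first $t$ rounds are values of $f_{\Delta_t}$.

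Next we show that at most $n^{x_t}$ sets are submitted in the first $t$ rounds. The first batch is also submitted on $f_{\{\emptyset\}}$, which has $n$ vertices. This settles $t=1$. Assume the claim for $t$. Since $\sum_{S\subseteq Y}|S|!\le3|Y|!$ for every $Y$, Lemma 4.1 gives
$$|V(f_{\Delta_t})|\le n^{2+x_t}(3x_t)^{3x_t}.$$
By consistency, the first $t+1$ batches are those submitted on $f_{\Delta_t}$. Their total size is therefore at most $n^a|V(f_{\Delta_t})|^c\le n^{x_{t+1}}$. This proves the claim and the vertex bound.

Finally, let $Z$ be a uniformly random set of size $\lfloor\sqrt n\rfloor$. It contains a given oversized set of round $t$ with probability at most $n^{-(j_t+1)/2}\le n^{-x_t-1/2}$. As $r<\sqrt n$, some $Z$ contains no oversized set of the first $r$ rounds, and hence no rejected set. The complex $\Delta_r\cup2^Z$ is then consistent with all answers. It differs from $\Delta_r$ because $|Z|>j_r$. So the algorithm cannot yet know $V$. □

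**Theorem 4.3:** *Consider a deterministic enumerating algorithm of fixed exponent $c$.*

*(1) If $c>1$, it needs $\Omega(\log n)$ rounds in the worst case.*

*(2) If $c>1$ and $\gamma<1$, it cannot finish within $\gamma\log_c\log(2|V|)+O(1)$ rounds on all inputs.*

*(3) If $c=1$, it needs at least $(\frac14-o(1))\ln n\ln\ln n$ rounds in the worst case.*

**Proof.** As long as $3x_t\le\sqrt n$, (3.5) gives $x_{t+1}\le4c\,x_t$. Lemma 4.2 now proves (1).

For (2) take $r=\lfloor\sqrt{\log n}\rfloor$ with $n$ large. For $t\le r$ we have $x_t\le b(4c)^t$, so Lemma 4.2 applies and $\ln(3x_t)/\ln n=O(1/r)$. Then $x_{t+1}\le b+c(1+O(1/r))x_t$, whence $x_{r+1}=O(c^r)$. The algorithm thus uses more than $r$ rounds on an input with
$$\log_c\log(2|V|)\le r+O(\log\log n)=(1+o(1))r.$$

For (3) put $y_t=\ln(3x_t)$, and let $t_0$ be the first index with $x_{t_0}\ge b\ln n$. For large $n$ we have $x_{t_0}\le4b\ln n$. For $t\ge t_0$ we have $b\le x_ty_t/\ln n$, so $x_{t+1}\le x_t(1+4y_t/\ln n)$. Taking logarithms,
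$$y_{t+1}\le y_t(1+4/\ln n).$$
Since $y_{t_0}=O(\ln\ln n)$, the inequality $y_r\le\frac13\ln n$ holds for some $r=\frac14\ln n\,(\ln\ln n-O(\ln\ln\ln n))$. Apply Lemma 4.2. □

Against randomized algorithms we choose the input in advance. Take integers $n=n_0\ge n_1\ge\dots\ge n_{r+1}$ and $1\le k_0<\dots<k_{r+1}$ with $k_r<n_{r+1}$. Put $H_0=N$, and let $H_{t+1}$ be a uniformly random $n_{t+1}$-subset of $H_t$. Define
$$\Gamma_t=\{S\mid S\subseteq H_s\text{ and }|S|\le k_s\text{ for some }s\le t\},\qquad F_t=f_{\Gamma_t}.$$
Then $F_r\ne F_{r+1}$, and by Lemma 4.1

$$|V(F_t)|\le2n\sum_{s\le t}n_s^{k_s}.\tag{4.6}$$

**Lemma 4.4:** *Suppose a randomized algorithm makes at most $q_t$ expected evaluations on every possible $F_t$, and*

$$\sum_{t=0}^{r-1}q_t\,(n_{t+1}/n_t)^{k_{t+1}}<\tfrac13.\tag{4.7}$$

*If it uses at most $r$ rounds, it errs with probability more than $1/3$ on some $F_r$ or $F_{r+1}$.*

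**Proof.** Run it on $F_0,\dots,F_{r+1}$ with the same random bits. Let $\mathcal B_t$ be the batch of round $t+1$ in the run on $F_t$. It depends only on the bits and on $H_0,\dots,H_t$. By (4.7), with probability more than $2/3$, no $\mathcal B_t$ with $t<r$ contains a subset of $H_{t+1}$ of size greater than $k_{t+1}$.

The complexes $\Gamma_{t+1},\dots,\Gamma_{r+1}$ differ only on such subsets. On this event, induction on $t$ shows that the runs on $F_t,\dots,F_{r+1}$ receive the same answers in the first $t$ rounds. So the outputs on $F_r$ and $F_{r+1}$ agree, and one of them is wrong. The two error probabilities therefore sum to more than $2/3$. □

**Theorem 4.5:** *(1) A randomized enumerating algorithm of any fixed exponent $c\ge1$ needs at least $(1-o(1))\log n/\log\log n$ rounds.*

*(2) Under the promise $|V|\le n^3$, a randomized enumerating algorithm with at most $n^a$ expected evaluations needs $\Omega(\log\log n)$ rounds.*

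**Proof.** Let $n$ be large. In both cases we make every term of (4.7) at most $1/n$.

(1) Put $M=\lceil(a+3c+1)\log n\rceil$, $n_t=\lfloor n/2^t\rfloor$ and $k_t=M^t$. Let $r$ be largest with $(2M)^{r+1}\le n$. Then $k_r<n_{r+1}$ and $r=(1-o(1))\log n/\log\log n$. By (4.6), $|V(F_t)|\le n^{3k_t}$. The $t$-th term is at most $n^{a+3ck_t}2^{-Mk_t}\le1/n$.

(2) Put $C=\lceil a\rceil+3$, $k_t=C^t$ and $n_t=\lfloor n^{1/k_t}\rfloor$. Let $r$ be largest with $C^{r+1}\le\sqrt{\log n}$. Then $k_r<n_{r+1}$, and (4.6) gives $|V(F_t)|\le2(r+2)n^2\le n^3$. The $t$-th term is at most $n^a2^{k_{t+1}}n^{1-C}\le1/n$. □

## 5. An Enumerating Algorithm

We now reduce an arbitrary $f$ to two complexes. Let $v^*$ be the greedy vector of the ordering $1,\dots,n$, and put $g(S)=f(S)-v^*(S)$. Then $g$ is submodular and $g(e\mid[e-1])=0$. Define

$$\mathcal P=\{X\mid g(e\mid X\cap[e-1])>0\text{ for all }e\in X\},\tag{5.8}$$

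$$\mathcal M=\{Y\mid g(e\mid N\setminus(Y\cap[e]))<0\text{ for all }e\in Y\}.\tag{5.9}$$

Both are complexes by (1.1). *Testing* a set for membership in either takes $O(n)$ evaluations, all of which can be submitted in one round.

For $1\le e\le n+1$ and $A\subseteq[e-1]$, the *minor represented by* $(e,A)$ is the function $z(S)=f(A\cup S)-f(A)$ on the subsets of $\{e,\dots,n\}$. If $e\le n$, its *contraction* is represented by $(e+1,A+e)$ and its *deletion* by $(e+1,A)$. To *probe* $z$ is to find the two sides of

$$f(e\mid A)\ge f(e\mid A\cup\{e+1,\dots,n\}),\tag{5.10}$$

which takes four evaluations. If equality holds, then $z(e\mid S)$ does not depend on $S$, so the contraction and the deletion are the same function.

The *search tree* $T$ has root $f$. A node with $e\le n$ has its contraction and its deletion as two children if (5.10) is strict. Otherwise it has their common function as its only child. Nodes with $e=n+1$ are leaves, and probing them costs nothing.

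The *guide* $G$ is a tree that depends only on $\mathcal P$ and $\mathcal M$. Its nodes are quadruples $(e,A,X,Y)$, and its root is $(1,\emptyset,\emptyset,\emptyset)$. For $e\le n$ the children are as follows.

| Case | Default child | Deviating child |
|---|---|---|
| $X+e\in\mathcal P$ | $(e+1,A,X,Y)$ | $(e+1,A+e,X+e,Y)$ |
| $X+e\notin\mathcal P$ | $(e+1,A+e,X,Y)$ | $(e+1,A,X,Y+e)$, present only if $Y+e\in\mathcal M$ |

A node of $G$ represents a minor through $(e,A)$. Lemma 6.3 below identifies $T$ with a subtree of $G$. Let $w(z)$ be the number of leaves of $G$ at or below $z$.

**An Algorithm: enumeration with exponent $c>1$**

**Input:** An oracle for $f$.

**Output:** All vertices of $\mathrm B(f)$.

**Step 1:** Do the following for $\mathcal P$ and $\mathcal M$ simultaneously. Test all singletons and put $j:=1$. While $\sigma_j>0$, test in one round all $j$-candidates of size at most $\lceil cj\rceil$, and put $j:=\lceil cj\rceil$.

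**Step 2:** Construct $G$ and put $W:=\max\{|\mathcal P|,|\mathcal M|\}$. Let the *frontier* consist of the root. Repeat 2-1 and 2-2 until the frontier is empty.

**2-1:** In one round, for each frontier node $z$, probe all nodes $z'$ of $G$ at or below $z$ with $w(z')\ge w(z)/W^{c-1}$.

**2-2:** Let the new frontier consist of the unprobed nodes of $T$ whose parents have been probed.

**Step 3:** Run the algorithm of [13], reading the values of $f$ from $T$.

(End)

The probed nodes are closed under taking ancestors. Hence the answers show which of them, and which of their children, belong to $T$.

## 6. The Validity of the Algorithm

**Lemma 6.1:** $|\mathcal P|\le|V|$ *and* $|\mathcal M|\le|V|$.

**Proof.** For $X\in\mathcal P$, list $X$ increasingly and then $N\setminus X$ increasingly. Let $v$ be the greedy vector. By (5.8), $v(e)>v^*(e)$ for $e\in X$. The predecessors of any other $e$ include $[e-1]$, so $v(e)\le v^*(e)$. Thus $v$ determines $X$.

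For $Y\in\mathcal M$, list $N\setminus Y$ increasingly and then $Y$ decreasingly. By (5.9), $v(e)<v^*(e)$ for $e\in Y$. The predecessors of any other $e$ lie in $[e-1]$, so $v(e)\ge v^*(e)$. Thus $v$ determines $Y$. □

**Lemma 6.2:** *If $\mathcal A$ is a set of nodes of $T$, none below another, then $\sum_{z\in\mathcal A}|V(z)|\le|V|$. Once all of $T$ is probed, any value of $f$ can be computed in $O(n)$ time.*

**Proof.** Consider a node $z$ with first element $e$. The orderings that begin with $e$ give a copy of the vertex set of the contraction. Those that end with $e$ give a copy of the vertex set of the deletion. Their $e$-th coordinates are the two sides of (5.10), so the copies are disjoint when $z$ has two children. The inequality follows by induction.

If $e\notin S$, then $z(S)$ is the value of the deletion at $S$. Otherwise it is $z(\{e\})$ plus the value of the contraction at $S-e$. So one descent of $T$ computes $f(S)$. □

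**Lemma 6.3:** *The tree $T$ embeds in $G$, root to root, so that each minor goes to a node representing it and each only child goes to a default child. The path to a node $(e,A,X,Y)$ of $G$ deviates exactly at the elements of $X\cup Y$. In particular, $G$ has at most $|\mathcal P||\mathcal M|$ leaves.*

**Proof.** By construction, every node satisfies $X\in\mathcal P$, $Y\in\mathcal M$, $X\subseteq A$ and $Y\subseteq[e-1]\setminus A$. The statement on deviations is immediate from the table. It shows that a leaf is determined by $(X,Y)$.

For the embedding it suffices to show that the deviating child is present whenever (5.10) is strict. We may assume $X+e\notin\mathcal P$, which means $g(e\mid X)\le0$. Then
$$g(e\mid N\setminus(Y+e))\le g(e\mid A\cup\{e+1,\dots,n\})<g(e\mid A)\le g(e\mid X)\le0.$$
The conditions of (5.9) for the elements of $Y$ are unchanged when $e$ is added. Hence $Y+e\in\mathcal M$. □

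**Theorem 6.4:** *For fixed $c>1$, the algorithm enumerates $V$, has exponent $c$, and uses at most $\log_c\log(2\min\{|V|,2^n\})+O(1)$ rounds.*

**Proof.** Let $\Delta$ be $\mathcal P$ or $\mathcal M$. Throughout Step 1 all faces of size at most $j$ are known. By (2.3) and $\sigma_j\le n^j$, a round tests at most $\sigma_j^{c+1/j}\le n|\Delta|^c$ sets of each size. After $t$ rounds $j\ge c^{t-1}$, and the loop continues only if $2^j\le|\Delta|$. By Lemma 6.1, Step 1 obeys the stated bounds.

In Step 2 the frontier has at most $|V|$ nodes by Lemma 6.2. Below each of them, at most $W^{c-1}\le|V|^{c-1}$ nodes of each depth are probed. So a round costs at most $4n|V|^c$ evaluations. A new frontier node $z'$ below $z$ has $w(z')<w(z)/W^{c-1}$, and the root has $w\le W^2$ by Lemma 6.3. The frontier is therefore empty after $\lceil2/(c-1)\rceil$ rounds.

Step 3 needs no evaluation, by Lemma 6.2. □

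Only Step 1 has to be changed to match Theorem 4.5(1).

**Theorem 6.5:** *For fixed $c>1$, there is a randomized algorithm of exponent $c$ that is always correct and uses $(1+o(1))\log n/\log\log n$ rounds.*

**Proof.** Let $n$ be large, $\varepsilon=1-1/c$ and $M=\lceil\log n/(\log\log n)^3\rceil$. To list $\Delta\in\{\mathcal P,\mathcal M\}$ we keep integers $j\le i$ such that all faces of size at most $j$ are known and

$$2^{\eta i}\le(4|\Delta|)^c,\qquad\text{where }2^{\eta}=\sigma_j^{1/j}\le n.\tag{6.11}$$

Start by testing the singletons, with $i=j=1$. Repeat the following stage while $\sigma_j>2^j$, that is, while $\eta>1$.

For each $h$ with $i<h\le Mi$, put $\tau_h=2^{\eta(h-\varepsilon i)}$ and $p_h=\min\{1,n^2/\tau_h\}$. In one round, test each $j$-candidate of each such size $h$ independently with probability $p_h$. By (2.3) and (6.11), this takes at most $n^2(4|\Delta|)^c$ expected tests per size.

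Say that $h$ *passes* if at least $p_h\tau_h/2$ faces of size $h$ are found. By Chernoff's bound, except with probability $2^{-\Omega(n^2)}$, every passing $h$ has $\sigma_h\ge\tau_h/4$ and every failing $h$ has $\sigma_h\le\tau_h$. Assume this for now. Since $\tau_h\ge2^{\eta h/c}$, a passing $h$ satisfies $2^{\eta h}\le(4|\Delta|)^c$.

*Case 1: All sizes pass.* Put $i:=Mi$. This preserves (6.11). Sizes above $n$ fail and $i$ never decreases, so this case occurs at most $\log n/\log M$ times.

*Case 2: The least failing size is $h$.* In one more round, test all $j$-candidates of size at most $h$. Either $h-1=i$ or $h-1$ passes, so there are at most $2^{\eta h}\le n(4|\Delta|)^c$ of each size. The bound $\sigma_h\le\tau_h$ shows that the value of $\eta$ at level $h$ is at most $\eta(1-\varepsilon/M)$. Put $i:=j:=h$, for which (6.11) holds trivially. Since $\eta\le\log n$ initially, this case occurs $O(M\log\log n)=o(\log n/\log\log n)$ times.

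When $\sigma_j\le2^j$, there is no face of size $2j+1$, because $\binom{2j+1}{j}>2^j$. The loop of Step 1, started at this $j$, then ends in $O(1)$ rounds. Steps 2 and 3 follow as before.

If a sampling error would make the algorithm exceed the resulting bound on rounds, evaluate all remaining sets in one last round. No set need be evaluated twice, so sampling errors add at most $2^n2^{-\Omega(n^2)}$ to the expected cost. They never affect correctness. □

## 7. An Algorithm of Exponent One

With exponent 1 the batches of Section 5 are too large. We therefore estimate the size of the largest face without listing the complex, and use the guide only locally. Let $m=\lceil\log(n+1)\rceil$, and let $\beta$ be the power of two with $m<\beta\le2m$. Note that $2^m\le2n$.

**Lemma 7.1:** *For a complex $\Delta$ one can find deterministically, in $O(\log^3n)$ rounds of at most $2n|\Delta|$ tests each, an integer $d$ such that $2^d\le|\Delta|$ and every face has size less than $2d+2\beta$.*

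**Proof.** Identify the elements of $N$ with their binary expansions in $\mathbf F_2^m$.

Any $2\beta$ elements include $\beta$ elements with sum zero. This follows from Olson's theorem [11], and we recall the usual short argument. Attach a variable in $\mathbf F_2$ to each of $m+\beta$ of the elements. Require that the selected elements sum to zero, and that the elementary symmetric polynomials of degrees $1,2,4,\dots,\beta/2$ vanish. The degrees of these equations add up to $m+\beta-1$, which is less than the number of variables. So Chevalley's theorem gives a nonzero solution. By Lucas' theorem the number of selected elements is divisible by $\beta$, and hence equals $\beta$.

Cut a face, listed increasingly, into consecutive groups of $\beta$ elements. Call the face *coded* if every complete group has sum zero. Let $d$ be the largest size of a coded face. Clearly $2^d\le|\Delta|$. By the preceding paragraph, a face of size $k$ contains a coded face of size $\beta\lfloor k/(2\beta)\rfloor$. Hence $k<2d+2\beta$.

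Fix a size $i$ and put $\ell=\lfloor i/\beta\rfloor$. Deleting one element from each complete group of a coded face of size $i$ gives $\beta^\ell$ different faces. Each of them determines the original: cut off $\ell$ groups of size $\beta-1$ and restore each missing element as the sum of its group. So there are at most $|\Delta|/2^\ell$ coded faces of size $i$.

Given these faces, test all their extensions by at most $s=1+\lfloor i/(\beta m)\rfloor$ elements. Each has at most $2^{ms}\le2n\cdot2^\ell$ extensions, so there are at most $2n|\Delta|$ tests. Initial segments of coded faces are coded, so we obtain all coded faces of sizes $i+1,\dots,i+s$. Start from $i=0$, and replace $i$ by $i+s$ until no coded face of size $i$ exists. Each round after the first multiplies $i$ by at least $1+1/(\beta m)$. Thus $d$ is found in $O(\beta m\log n)$ rounds. □

**Theorem 7.2:** *There is a deterministic enumerating algorithm of exponent 1 that uses $O(\log^5n)$ rounds.*

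**Proof.** Every node $u$ of $T$ is itself a submodular function. It has its own complexes $\mathcal P_u,\mathcal M_u$ and its own guide $G_u$. By Lemma 6.3 the subtree of $T$ at $u$ embeds in $G_u$.

We probe $T$ in phases. Each frontier node $z$ carries a node $u$ at or above it, its own position in $G_u$, and an integer $D$ bounding the number of deviations on every downward path from that position. Initially $z=u=f$ and $D=n$. A phase does the following for all frontier nodes simultaneously.

(a) Apply Lemma 7.1 to $\mathcal P_z$ and $\mathcal M_z$, obtaining $d$ and $d'$. By Lemma 6.3, every path in $G_z$ has at most $D'=2d+2d'+4\beta$ deviations. If $D'<D$, put $u:=z$ and $D:=D'$. In either case Lemma 6.1 now gives

$$2^{D/4}\le2^{\beta}\,2^{\max\{d,d'\}}\le4n^2|V(z)|.\tag{7.12}$$

(b) Let $(e,A,X,Y)$ be the position of $z$ in $G_u$, and put $s=\lfloor D/(4m)\rfloor$. In one round, test $X\cup R\in\mathcal P_u$ and $Y\cup R\in\mathcal M_u$ for all $R\subseteq\{e,\dots,n\}$ with $|R|\le s+1$. This determines the nodes of $G_u$ reached from $z$ with at most $s$ deviations, and also their children. In a second round, probe the former.

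(c) Update the frontier as in 2-2. A new frontier node lies exactly $s+1$ deviations below $z$. It inherits $u$ and the bound $D-s-1$.

By (7.12), $(n+1)^s\le2^{D/4}\le4n^2|V(z)|$. So a phase spends $n^{O(1)}|V(z)|$ evaluations on $z$, and $n^{O(1)}|V|$ in all by Lemma 6.2.

The nonnegative integer $D$ is replaced by $D-s-1<(1-\frac1{4m})D$. Hence the frontier is empty after $O(\log^2n)$ phases, each of $O(\log^3n)$ rounds. Step 3 of Section 5 completes the enumeration. □

The gap between $\log n\log\log n$ and $\log^5n$ for exponent 1 remains open. Our algorithms store $T$, so they do not keep the $O(n^2)$ space bound of [13]. The lower bounds also hold for the larger class of submodular functions on distributive lattices considered in [13, Section 5], since that class contains ours. The upper bounds are proved only for functions on $2^N$.

## References

[1] R. Agrawal, R. Srikant, Fast algorithms for mining association rules, Proc. VLDB (1994) 487–499.

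[2] D. Avis, K. Fukuda, Reverse search for enumeration, Discrete Applied Mathematics **65** (1996) 21–46.

[3] E. Balkanski, Y. Singer, A lower bound for parallel submodular minimization, Proc. STOC (2020).

[4] D. Chakrabarty, A. Graur, H. Jiang, A. Sidford, Improved lower bounds for submodular function minimization, Proc. FOCS (2022), arXiv:2207.04342.

[5] J. Fink, P. Hladík, A. Merino, O. Mička, T. Mütze, Faster and simpler traversal of 0/1-polytopes, arXiv:2607.17590 (2026).

[6] S. Fujishige, Submodular Functions and Optimization, Ann. Discrete Math., Vol. 47, North-Holland, Amsterdam, 1991.

[7] F. Geerts, B. Goethals, J. Van den Bussche, A tight upper bound on the number of candidate patterns, arXiv:cs/0112007 (2001).

[8] R. M. Karp, E. Upfal, A. Wigderson, The complexity of parallel search, Journal of Computer and System Sciences **36** (1988) 225–253.

[9] L. Lovász, Combinatorial Problems and Exercises, North-Holland, Amsterdam, 1979.

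[10] Y. Matsui, T. Naitoh, P. Zhan, A first efficient algorithm for enumerating all the extreme points of a bisubmodular polyhedron, arXiv:2405.01039 (2024).

[11] J. E. Olson, A combinatorial problem on finite Abelian groups, I, Journal of Number Theory **1** (1969) 8–10.

[12] T. Uno, A new approach for speeding up enumeration algorithms and its application for matroid bases, Proc. COCOON (1999).

[13] P. Zhan, A polynomial algorithm for enumerating all vertices of a base polyhedron, Journal of the Operations Research Society of Japan **40**, No. 3 (1997).
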